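# Limits of Passive Boundary Control of Nondegenerate Strain Gradient Timoshenko Micro-cantilevers: Finite-Time Stopping or a $t^{-4}$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast one piezoelectric voltage can damp a strain gradient Timoshenko micro-cantilever when the energy may not exceed a fixed multiple of its initial value. The limiting ratio $\theta$ of the two wave numbers is assumed different from 1, the leading coupling coefficient is assumed nonzero, and modes that the voltage does not reach are set aside. For smooth displacements released from rest, one passive linear time-invariant controller of unrestricted order attains the best worst-case decay, up to constants in time and amplitude. If $\theta>1$ or $\theta$ is rational, it stops every finite-energy motion in a fixed time, with a voltage that may be a distribution for rough data. For every other $\theta$, either some modes never decay or the worst-case energy is not $o(t^{-4})$. The exponent 4 is sharp at almost every length under explicit conditions, which hold for a standard choice of material parameters. The design rests on a Hilbert transform criterion for lossless systems with separated frequencies and one boundary actuator.

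## I. Introduction

Strain gradient elasticity describes the size-dependent stiffness of micro-beams. Boundary feedback for the strain gradient Timoshenko cantilever was studied in [2]. Mehrvarz, Salarieh, Alasty and Vatankhah [1] added a piezoelectric layer and made its voltage proportional to the angular velocity of the tip. They argued for asymptotic stability and gave no rate.

For the classical Timoshenko beam with boundary damping in only one equation, exponential decay requires equal wave speeds [3]. Polynomial rates are known otherwise [4], also for fractional dampers [5]. Arithmetic conditions appear there and for piezoelectric beams with magnetic effects [6]. General decay estimates for static collocated damping are given in [7].

These works analyze a prescribed damper. Passive dynamic controllers offer more freedom. They have been used for regulation of distributed systems [8] and for damping selected modes of piezoelectric structures [9]. Extinction in finite time by passive boundary conditions is classical for the wave equation [10].

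Here the sensor and actuator of [1] are kept, and the control law is optimized. Under assumption (4), and on the modes that the voltage reaches, a passive controller is shown to be optimal up to constants among all laws with bounded energy overshoot, including nonlinear and open-loop ones. For the example in Section V, at almost every length, the best energy decay exponent is 4, while that of the law in [1] is at most 1. For other materials the same design stops the beam in finite time. To my knowledge these results and the criterion behind them (Theorem 4) are new.

The second section gives the model, and the third constructs the controller. The fourth computes the modes of the beam. The fifth proves the lower bounds and the main results, and the last concludes.

## II. Dynamics Model

Let $A,\dots,G>0$ and $H\ne0$ be the constants of [1], and put $p=E+F$, $q=E-2F$, $r=D+E+4F$. The deflection $v$ and rotation $\alpha$ satisfy

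$$
\begin{aligned}
Av_{tt}+pv_{xxxx}+q\alpha_{xxx}-G(v_{xx}-\alpha_x)&=0,\\
B\alpha_{tt}+C\alpha_{xxxx}-qv_{xxx}-r\alpha_{xx}-G(v_x-\alpha)&=0.
\end{aligned}\tag{1}
$$

The pair $U=(v,\alpha)$ is clamped, so $U=U_x=0$ at $x=0$. At $x=L$, with voltage $u$,

$$
\begin{gathered}
pv_{xxx}+q\alpha_{xx}-G(v_x-\alpha)=pv_{xx}+q\alpha_x=\alpha_{xx}=0,\\
C\alpha_{xxx}-qv_{xx}-r\alpha_x=Hu.
\end{gathered}\tag{2}
$$

With $\|U\|^2=\int_0^L(Av^2+B\alpha^2)dx$, the energy is given by

$$
2\mathcal E=\|U_t\|^2+\int_0^L\big[C\alpha_{xx}^2+D\alpha_x^2+E(v_{xx}+\alpha_x)^2+F(2\alpha_x-v_{xx})^2+G(v_x-\alpha)^2\big]dx.\tag{3}
$$

Throughout, the beam is assumed to be nondegenerate:

$$
\theta:=\Big(\frac{Bp}{AC}\Big)^{1/4}\ne1,\qquad q\neq0.\tag{4}
$$

The symbols $\lesssim$ and $\asymp$ denote bounds up to positive constants, and $\langle w\rangle=(1+w^2)^{1/2}$.

The integral in (3) is equivalent to the squared $H^2$ norm. Hence the uncontrolled beam has a real orthonormal basis of modes. Choose it so that each eigenspace has at most one member with $\alpha(L)\ne0$.

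Members with $\alpha(L)=0$ are called *hidden*. No voltage affects them, so every stability statement has to exclude them. Initial data are taken orthogonal to them from now on. Theorem 7 shows that usually there are none when $\theta>1$.

Let the other modes have frequencies $0<\omega_1<\omega_2<\cdots$ and amplitudes $c_n(t)$. Choose their signs so that $b_n=-H\alpha_n(L)/\sqrt2>0$. Put $\omega_{-n}=-\omega_n$, $b_{-n}=b_n$, and $z_{\pm n}=(\dot c_n\pm i\omega_nc_n)/\sqrt2$. Then

$$
\dot z_n=i\omega_nz_n+b_nu,\qquad 2\mathcal E=\|z\|_{\ell^2}^2.\tag{5}
$$

The trace $\alpha(L)$ is bounded in $H^2$ but not in $L^2$, so

$$
\sum b_n^2/\omega_n^2<\infty,\qquad\sum b_n^2=\infty.\tag{6}
$$

A *motion* is a function $z\in C([0,\infty);\ell^2)$ solving (5) in integrated form, where $u$ is the distributional derivative of a continuous function vanishing at $0$. Real motions have $z_{-n}=\bar z_n$.

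*Released data* have zero velocity and $\|z\|_1^2:=\sum\omega_n^2|z_n|^2<\infty$. Equivalently, the beam starts at rest from a clamped $H^4$ displacement satisfying (2) with $u=0$. Such data satisfy $\sum b_nz_n=0$.

The measured output is $Y=-H\alpha_t(L)$. For a bounded motion, the Laplace transforms satisfy

$$
\hat z_n=\frac{z_n(0)+b_n\hat u}{s-i\omega_n},\qquad \hat Y=g+\Gamma\hat u,\tag{7}
$$

where

$$
g(s)=\sum_n\frac{b_nz_n(0)}{s-i\omega_n},\qquad\Gamma(s)=\sum_{n>0}\frac{2b_n^2s}{s^2+\omega_n^2}.
$$

A function is *positive real* if it is analytic with positive real part for $\operatorname{Re}s>0$, and real for $s>0$. A *passive controller*, started at rest, is a law

$$
\hat u=-Z\hat Y,\qquad\text{equivalently}\qquad \hat u=-\frac{g}{Z^{-1}+\Gamma},\tag{8}
$$

with $Z$ positive real. The damping law of [1] is a constant $Z$. As in [1], the electrical energy of the layer is not counted.

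## III. Controller Design

This section applies to any system (5) satisfying (6) whose frequencies are separated: $|\omega_m-\omega_n|\ge\delta>0$ for $m\neq n$.

### A. Controllers from measures

Put $\ell(\omega)=\omega/(1+\omega^2)$. For a measure with $\int\langle\omega\rangle^{-2}d\nu<\infty$, define

$$
f_\nu(s)=\int\Big(\frac1{s-i\omega}-i\ell(\omega)\Big)d\nu,\qquad h_n(\nu)=\int\Big(\frac1{\omega-\omega_n}-\ell(\omega)\Big)d\nu,
$$

the latter when it converges. By Herglotz's theorem, the positive real functions are the nonzero functions $f=as+f_\nu$ with $a\ge0$ and $\nu$ even and positive. Moreover, $\nu(\{\omega\})=\lim_{\sigma\downarrow0}\sigma f(\sigma+i\omega)$.

The first theorem is a version of the isometric embedding principle of de Branges [11].

**Theorem 1.** *Let $\nu$ be even, positive and absolutely continuous, with*

$$
b_n^2\int\frac{d\nu}{(\omega-\omega_n)^2}=1,\qquad h_n(\nu)=0\qquad\text{for all }n.\tag{9}
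$$

*Then $Z=(1/f_\nu-\Gamma)^{-1}$ is positive real. The map $Jz=\sum b_nz_n/(\omega-\omega_n)$ is an isometry from $\ell^2$ into $L^2(\nu)$. The closed-loop motion is $S(t)z(0)$, where $S(t)=J^*e^{i\omega t}J$.*

**Proof.** Subtracting $ih_n=0$ from $f=f_\nu$ gives

$$
\int\frac{d\nu}{(s-i\omega)(\omega-\omega_n)}=\frac{if(s)}{s-i\omega_n}.\tag{10}
$$

By dominated convergence, $f(\sigma+i\omega_n)/\sigma\to b_n^{-2}$. Thus the Herglotz measure of $1/f$ has an atom $b_n^2$ at each $\omega_n$. These atoms form the measure of $\Gamma$, so $1/f-\Gamma$ is positive real or zero. It is not zero, because the measure of the meromorphic function $1/\Gamma$ is purely atomic.

For $m\ne n$, the integral of $(\omega-\omega_m)^{-1}(\omega-\omega_n)^{-1}$ equals $(h_m-h_n)/(\omega_m-\omega_n)=0$. Hence $J$ is an isometry. The identity

$$
\frac{s-i\omega_m}{(s-i\omega)(\omega-\omega_m)}=\frac1{\omega-\omega_m}+\frac i{s-i\omega}
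$$

and (10) give

$$
(s-i\omega_m)\hat S_{mn}(s)=\delta_{mn}-\frac{b_mb_nf(s)}{s-i\omega_n}.
$$

This is (7) with $\hat u=-fg$, which is (8). ■

In fact, every passive controller gives $\mathcal E(t)\le\mathcal E(0)$. By (6), $f=(Z^{-1}+\Gamma)^{-1}$ has no linear term, so $f=f_\nu$. The limit of $f(\sigma+i\omega_n)/\sigma$ exists and is at most $b_n^{-2}$. So (9) holds with some $\gamma_n\le1$ in place of 1. The same calculation gives

$$
S(t)=J^*e^{i\omega t}J+\operatorname{diag}\big((1-\gamma_n)e^{i\omega_nt}\big),
$$

which is a compression of a unitary operator.

### B. Regular weights

Call a positive sequence with $\beta_{-n}=\beta_n$ *regular* if the matrix

$$
\mathsf H_{mn}=\frac{\beta_m}{\beta_n(\omega_m-\omega_n)}\quad(m\ne n),\qquad \mathsf H_{nn}=0,
$$

is bounded on $\ell^2$. Also put

$$
(K_\sigma)_{mn}=\frac{\beta_m}{\beta_n(\sigma+i(\omega_m-\omega_n))}.
$$

Off the diagonal,

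$$
|(K_\sigma+i\mathsf H)_{mn}|=\frac{\sigma|(K_\sigma)_{mn}|}{|\omega_m-\omega_n|}\le\frac{\sigma|\mathsf H_{mn}|}{|\omega_m-\omega_n|}.
$$

The rows and columns of a bounded matrix are bounded in $\ell^2$. So Cauchy–Schwarz and Schur's test give two facts. If one $K_\sigma$ is bounded, then $\beta$ is regular. If $\beta$ is regular, then $K_\sigma-\sigma^{-1}I$ is uniformly bounded for $0<\sigma\le2$.

The next step turns a weighted Hilbert inequality into an analytic function, an idea that goes back to Helson and Szegő [12].

**Theorem 2.** *Let $\beta\ge b$ be regular. There is an even measure $\rho\ge\rho_0:=\sum\beta_n^{-2}\delta_{\omega_n}$ with $\int\langle\omega\rangle^{-2}d\rho<\infty$ and*

$$
|f_\rho(1+i\omega_n)|\lesssim\beta_n^{-2}.\tag{11}
$$

**Proof.** The function $f_{\rho_0}$ exists because the rows of $K_1$ lie in $\ell^2$. Fix $\sigma\le1$ so small that $K_{2\sigma}+K_{2\sigma}^*\ge I$. Put

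$$
R=\|K_\sigma\|^2,\qquad s_n=\sigma+i\omega_n,\qquad w_n=R\beta_n^{-2}-f_{\rho_0}(s_n).
$$

Then

$$
\Big[\beta_m\frac{w_m+\bar w_n}{s_m+\bar s_n}\beta_n\Big]=R(K_{2\sigma}+K_{2\sigma}^*)-K_\sigma K_\sigma^*\ge0.
$$

By Pick's theorem [13], this positivity yields an analytic $f_1$ on the right half-plane with $\operatorname{Re}f_1\ge0$ and $f_1(s_n)=w_n$. Averaging with $\overline{f_1(\bar s)}$ makes it real for $s>0$. Thus $f=f_{\rho_0}+f_1$ has the form $as+f_\rho$ with $\rho\ge\rho_0$, and $f(s_n)=R\beta_n^{-2}$.

If $a>0$, then $s/f(s)\le1/a$ for $s>0$, so $1/f=f_{\rho'}$ for a finite measure $\rho'$. Separation then gives $\sum\beta_n^2=R\sum\operatorname{Re}f_{\rho'}(s_n)<\infty$, contrary to (6). Hence $a=0$. Finally, the Schwarz–Pick lemma gives $|f(1+i\omega_n)|\le f(s_n)/\sigma$. ■

### C. Boundary control

The controller is obtained by solving (9) with a superposition of band-limited densities.

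**Theorem 3.** *Let $\beta\ge b$ be regular, and put $\Lambda_\beta(t)=\inf\{\omega_n:n>0,\ \beta_n/b_n>t\}$, with $\inf\emptyset=\infty$. There are a passive controller and $c>0$ with the following properties.*

1. *$\|S(t)\|\le1$, and $S(t)\to0$ strongly.*
2. *If $\beta_n/b_n$ is bounded, then $S(t)=0$ for all large $t$.*
3. *For released data the voltage is bounded and continuous, and $\|S(t)z\|\lesssim\Lambda_\beta(ct)^{-1}\|z\|_1$ for large $t$.*

**Proof.** *Step 1: a multiplier.* Enlarge $\{\omega_n\}$ to a maximal $\delta$-separated set $\{\xi_j\}$. Take a real even Schwartz function $\psi$ with $\psi(0)=1$ and compactly supported Fourier transform. Consider

$$
\Psi(\omega)=\sum_j\big(a_j+a_j'R(\omega-\xi_j)\big)\psi(R(\omega-\xi_j)).
$$

As $R\to\infty$, the map $(a_j,a'_j)\mapsto(\Psi(\xi_j),\Psi'(\xi_j)/R)$ tends to the identity in operator norm on $\ell^\infty$. We can therefore arrange $\Psi(\xi_j)=0$ and $\Psi'(\xi_j)=1$ for all $j$.

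This $\Psi$ is entire of some exponential type $T_0$. On $\mathbb R$ it is real and bounded, with bounded derivatives. Uniformly in $n$ and $w$,

$$
|\Psi(\omega_n+w)|\lesssim\min(1,|w|),\qquad\Psi(\omega_n+w)^2=w^2(1+O(|w|)).\tag{12}
$$

*Step 2: building blocks.* Fix an even Schwartz function $\varphi>0$ with integral 1 and Fourier transform supported in $[-1,1]$. A normalized dilate of $\psi^2$ convolved with a Gaussian will do. Put $\kappa=1+\int w^2\varphi(w)\,dw$.

For large $T$, put $T_n=T\beta_n/b_n\ge T$. Define *wide* and *narrow* probability densities by

$$
P_\xi(\omega)\propto\Psi(\omega)^2\varphi(\omega-\xi),\qquad P_n^\pm(\omega)\propto\Psi(\omega)^2\varphi\big(T_n(\omega-\omega_n)\mp1\big).
$$

Constants in Steps 2 and 3 are independent of $T$. The normalizing integral of $P_\xi$ is $\asymp1$, since some $\xi_j$ lies within $\delta$ of $\xi$. By (12), that of $P_n^\pm$ is $\kappa T_n^{-3}(1+O(T^{-1}))$, and

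$$
\int\frac{P_n^\pm\,d\omega}{(\omega-\omega_n)^2}=\frac{T_n^2}\kappa\big(1+O(T^{-1})\big),\qquad\int\frac{P_n^\pm\,d\omega}{\omega-\omega_n}=\frac{T_n}\kappa\big(\pm1+O(T^{-1})\big).\tag{13}
$$

Now let $P=P_\xi$, or let $P=P_n^\pm$ with $\xi=\omega_n$ and $n\ne m$. In both cases

$$
\int P(\omega)\big(1+(\omega-\omega_m)^{-2}\big)\langle\omega-\xi\rangle^3d\omega\lesssim1.
$$

For narrow blocks this uses $\Psi^2/(\omega-\omega_m)^2\lesssim(\omega-\omega_n)^2$, which follows from (12) and separation.

Peetre's inequality and $|\ell'(w)|\le\langle w\rangle^{-2}$ give

$$
\langle w\rangle^{-2}+|\ell(w)-\ell(\Delta)|\lesssim\langle w-\Delta\rangle^3\langle\Delta\rangle^{-2}.
$$

Since $w^{-1}-\ell(w)=w^{-1}\langle w\rangle^{-2}$, it follows that

$$
\int\frac{P\,d\omega}{(\omega-\omega_m)^2}+\Big|\int\frac{P\,d\omega}{\omega-\omega_m}-\ell(\xi-\omega_m)\Big|\lesssim\langle\xi-\omega_m\rangle^{-2}.\tag{14}
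$$

In the same way, every block with centre $\xi$ satisfies

$$
\int P(\omega)\big(\langle\omega\rangle^{-2}+|\ell(\omega)-\ell(\xi)|\big)d\omega\lesssim\langle\xi\rangle^{-2}.\tag{15}
$$

*Step 3: solving (9).* Take $\rho$ from Theorem 2. For a bounded real sequence $a=(a_n^\pm)$, let $\nu$ have density

$$
\frac\kappa{T^2}\Big[2\int P_\xi\,d\rho(\xi)+\sum_{n,\pm}a_n^\pm\beta_n^{-2}(P_n^\pm-P_{\omega_n})\Big].
$$

If $0\le a_n^\pm\le1$, this is a nonnegative superposition of blocks, because $\rho\ge\rho_0$.

In the contribution of each block to $h_m(\nu)$, replace $\ell(\omega)$ by its value at the centre of the block. By (15), this subtracts a finite number $h_*(a)$, affine in $a$ and independent of $m$.

The real and imaginary parts of (11) say that

$$
\int\langle\xi-\omega_m\rangle^{-2}d\rho+\Big|\int\big(\ell(\xi-\omega_m)-\ell(\xi)\big)d\rho\Big|\lesssim\beta_m^{-2}.
$$

Apply (13) to $P_m^\pm$ and (14) to all other blocks. Using $b_m^2/(T^2\beta_m^2)=T_m^{-2}$, we obtain

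$$
\begin{aligned}
b_m^2\int\frac{d\nu}{(\omega-\omega_m)^2}&=a_m^++a_m^-+O\big((1+\|a\|_\infty)/T\big),\\
T_mb_m^2\big(h_m(\nu)-h_*(a)\big)&=a_m^+-a_m^-+O\big((1+\|a\|_\infty)/T\big).
\end{aligned}
$$

The remainders are affine in $a$ and uniform in $m$. For large $T$, a Neumann series gives $a_m^\pm=\frac12+O(T^{-1})$ for which the left sides equal 1 and 0. Fix such a $T$.

All $h_m(\nu)$ now equal $h_*$. Reflection $\omega\mapsto-\omega$ changes this common value to $-h_*$ and preserves the first condition in (9). Replace $\nu$ by its average with its reflection. Then (9) holds, and Theorem 1 supplies the controller.

*Step 4: decay.* We have

$$
S_{mn}(t)=b_mb_n\int\frac{e^{i\omega t}\,d\nu}{(\omega-\omega_m)(\omega-\omega_n)}.
$$

Every block and reflected block vanishes doubly at every frequency. Its quotient by this denominator is therefore entire and integrable. The exponential type is at most $2T_0+1$ for a wide block and $2T_0+T_j$ for $P_j^\pm$.

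By the Paley–Wiener theorem, for $t\ge4T_0+2$ only narrow blocks with $T_j>t/2$ contribute. Let $\nu_t\le\nu$ be their part of $\nu$. Cauchy–Schwarz and the isometry of $J$ give

$$
\|S(t)z\|^2\le\int|Jz|^2d\nu_t.\tag{16}
$$

Since $\nu_t$ decreases to zero, assertion 1 follows. If $\beta_n/b_n$ is bounded, then $\nu_t=0$ for large $t$, which proves assertion 2.

For released data, $\sum b_nz_n=0$ implies $\omega Jz=J\big((\omega_nz_n)_n\big)$. Thus $S(t)z$ has a bounded continuous derivative, and (5) shows that $u$ is bounded and continuous.

Put $\Lambda=\Lambda_\beta(t/2T)$, which we may assume finite. The region $|\omega|\ge\Lambda/2$ contributes at most $4\Lambda^{-2}\|z\|_1^2$ to (16). On $|\omega|<\Lambda/2$, (6) and (12) give $|\Psi(\pm\omega)Jz(\omega)|^2\lesssim\langle\omega\rangle^2\|z\|^2$. The remaining factors of the blocks in $\nu_t$ sum there to at most a constant times

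$$
\sum_{|\omega_j|\ge\Lambda}\beta_j^{-2}T_j^3(T_j|\omega_j|)^{-7}\lesssim\Lambda^{-5}.
$$

This region therefore contributes $O(\Lambda^{-2}\|z\|^2)$, which proves assertion 3. ■

The construction works whenever any linear law gives bounded motions with uniform decay, even an active, time-varying, full-state law.

**Theorem 4.** *For a system (5) with (6) and separated frequencies, the following are equivalent.*

1. *Some passive controller stops all finite-energy motions in a fixed finite time.*
2. *There are uniformly bounded linear operators $S(t)$, with $\|S(t)\|\to0$, such that each $S(\cdot)z$ is a motion starting at $z$.*
3. *The sequence $b$ is regular.*

**Proof.** Theorem 3 gives $3\Rightarrow1$, and the remark after Theorem 1 gives $1\Rightarrow2$. Assume 2. For small $\sigma$, the strong integral

$$
Q=\int_0^\infty\sigma e^{-\sigma t}S(t)\operatorname{diag}(e^{-i\omega_nt})\,dt
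$$

has norm at most $1/2$. Apply (7) at $s=\sigma+i\omega_n$ to the motion starting at the $n$th unit vector. This gives

$$
(I-Q)_{mn}=\sigma(1-Q_{nn})\frac{b_m}{b_n(\sigma-i(\omega_m-\omega_n))}.
$$

Since $|1-Q_{nn}|\ge1/2$, the matrix $K_\sigma$ for $\beta=b$ is bounded. ■

## IV. Modal Analysis

Return to the beam. Write $\omega=\sqrt{p/A}\,k^2$ and $\varepsilon=1/k$. The wave numbers $\xi$ of (1) solve

$$
(p\xi^4+G\xi^2-pk^4)(C\xi^4+r\xi^2+G-C\theta^4k^4)=(q\xi^3-G\xi)^2.
$$

For large $k$ there are two positive roots, $\xi_1\sim k$ and $\xi_2\sim\theta k$, and $\xi_i/k$ is analytic in $\varepsilon^2$. Put $Y_i=\xi_iL$. Substitution gives

$$
Y_1=kL+O(\varepsilon),\qquad Y_2=\theta Y_1-\frac{\theta\chi L^2}{4Y_1}+O(\varepsilon^3),\tag{17}
$$

where

$$
\chi=\frac{q^2}{pC(1-\theta^2)}+\frac r{C\theta^2}-\frac Gp.
$$

**Theorem 5.** *For large $k$ and $w\in\mathbb R^2$, there is a unique time-harmonic profile $U$ of (1) satisfying (2) with $u=0$, together with $U_x(0)=0$ and $U(L)=w$. It satisfies*

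$$
\sup_x(|U|+|\partial_kU|)\lesssim|w|,\qquad\|U\|^2=\tfrac L4(Aw_1^2+Bw_2^2)(1+O(\varepsilon)).\tag{18}
$$

*Moreover, $U(0)=M(k)w$, where, with $\gamma=q/(C\theta^2(1-\theta^4))$,*

$$
\begin{gathered}
M_{11}=\cos Y_1+O(\varepsilon^2),\qquad M_{12}=O(\varepsilon),\qquad M_{22}=\cos Y_2+O(\varepsilon^2),\\
M_{21}=\gamma\varepsilon\big[\sin Y_2-\theta^2\sin Y_1+\theta(1-\theta)\cos Y_1+O(\varepsilon^2)\big].
\end{gathered}\tag{19}
$$

**Proof.** Put $y=k(L-x)$ and $\alpha=(q/C)\varepsilon a$. The equations and tip conditions become polynomial in $\varepsilon^2$. At $\varepsilon=0$ they read

$$
v''''=v,\qquad a''''-\theta^4a=-v''',\qquad v''=v'''=a''=a'''=0\ \text{ at }y=0.
$$

The exponents $\pm1,\pm i,\pm\theta,\pm i\theta$ are simple, so exponents and eigenvectors are analytic in $\varepsilon^2$. Use a basis of four real oscillating solutions, two exponentials decaying from $y=0$, and two decaying from $y=kL$.

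Up to exponentially small entries, the matrix of the eight conditions is block triangular. The six tip conditions determine the first six coefficients, and $v'=a'=0$ at $y=kL$ determines the last two. The diagonal blocks depend only on $\varepsilon^2$, and they are invertible at $\varepsilon=0$ by the calculation below.

Treat the oscillating and exponential factors as independent bounded parameters. The coefficients are then uniformly analytic in $\varepsilon^2$ and in these parameters. So we may calculate at $\varepsilon=0$, retaining the phases $Y_i$, with error $O(\varepsilon^2)$.

For tip values $(v,a)=(1,0)$,

$$
v=\tfrac12(\cos y-\sin y+e^{-y})+\tfrac12(\sin Y_1+\cos Y_1)e^{y-kL}.
$$

At the clamped end, $v=\cos Y_1$ and $v'''=\sin Y_1+\cos Y_1$.

The function $h=(1-\theta^4)a+v'''$ solves $h''''=\theta^4h$, with $h(0)=h'''(0)=0$ and $h''(0)=-1$. Therefore

$$
h=\frac{\cos\theta y+\sin\theta y-e^{-\theta y}}{2\theta^2}+c\,e^{\theta(y-kL)}.
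$$

The condition $h'(kL)=\cos Y_1$ fixes $c$ and gives $h(kL)=\theta^{-2}\sin Y_2+\theta^{-1}\cos Y_1$. This yields the first column of $M$.

For tip values $(0,1)$, the limiting $v$ vanishes, and $a$ is given by the formula for $v$ above with $\theta y,\theta kL,Y_2$ in place of $y,kL,Y_1$. Thus $v$ and its $k$-derivative at fixed $x$ are $O(\varepsilon^2)$. Undoing the scaling gives the second column.

The parameters have bounded $k$-derivatives at fixed $x$, which proves the first part of (18). Integrating the squares of the oscillating terms proves the second. ■

The modes correspond to the kernel vectors $w$ of $M(k)$. Call a high mode *flexural* if $|w_1|>|w_2|$, and *rotational* otherwise. Put $\mu_j=(j-\frac12)\pi$ and

$$
d(\omega)=1+\min_{j\ge1}\Big||\omega|-\sqrt{p/A}\,\Big(\frac{\mu_j}{\theta L}\Big)^2\Big|,\qquad\Phi_j=\sin\Big(\theta\mu_j-\frac{\theta\chi L^2}{4\mu_j}\Big)+(-1)^j\theta^2.
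$$

Write $d_n=d(\omega_n)$, and assign $b=0$ to hidden modes.

**Theorem 6.** *Under (4), the following hold.*

1. *The frequencies $\omega_n$ are separated, $b_nd_n\lesssim1$, and $(1/d_n)$ is regular.*
2. *High rotational modes have $b\asymp d\asymp1$. Each high flexural mode has $Y_1=\mu_j+O(\varepsilon)$ for some $j$, and*
$$bd+j^{-2}\asymp|\Phi_j|+j^{-2}.\tag{20}$$
3. *Suppose $\cos Y_1$ vanishes at a large $k$ where $\cos Y_2$ is bounded away from zero. Then there is a flexural mode within $O(\varepsilon^2)$ of $k$. With the cosines exchanged, there is a rotational mode.*
4. *If $\theta>1$ or $\theta$ is rational, there are finitely many hidden modes and $b_nd_n\asymp1$.*

**Proof.** *Separation.* Since $\theta\ne1$, (19) shows that $|M_{21}|\gtrsim\varepsilon$ when both cosines are small. Hence $\|M\|\gtrsim\varepsilon$, and high eigenvalues are simple.

Suppose pairs of distinct modes had $|k-k'|=o(\varepsilon)$, with unit kernel vectors $w,w'$. By (18), $M(k)w'=o(\varepsilon)$. As $M(k)$ has rank one, $w'=\pm w+o(1)$. By (18) again, the two modes could not be orthogonal. This proves separation.

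*Assertion 2.* From (17) and (19),

$$
|M_{22}|+\varepsilon\asymp|\cos\theta kL|+\varepsilon\asymp\varepsilon d.\tag{21}
$$

A normalized mode has $|w|\asymp1$ and $b\asymp|w_2|$. For a rotational mode, the second row of $Mw=0$ gives $M_{22}=O(\varepsilon)$, so $d\asymp1$.

For a flexural mode, the first row gives $Y_1=\mu_j+O(\varepsilon b+\varepsilon^2)$. Since $\cos Y_1$ is small, $|M_{22}|+|M_{21}|\asymp|M_{22}|+\varepsilon$. The second row gives

$$
(|M_{22}|+|M_{21}|)|w_2|=|M_{21}|(|w_1|+|w_2|).
$$

Hence $bd\asymp|M_{21}|/\varepsilon\asymp|\Phi_j+O(\varepsilon b+\varepsilon^2)|$. Absorbing the term $\varepsilon b$ proves (20). It also follows that $b_nd_n\lesssim1$.

*Regularity.* Every high $k_n$ lies within $O(\varepsilon)$ of a zero of one of the cosines. By separation, each integer equals $N_n=\lfloor k_n\rfloor$ for boundedly many $n$. The matrix to be bounded has entries $d_n/(d_m(\omega_m-\omega_n))$, and $1\le d_n\lesssim k_n$. Split it into three parts.

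- For indices of opposite sign, the entries are $O((k_m+k_n)^{-1})$.
- For equal signs and $|N_m-N_n|\le1$, they are at most $1+1/\delta$, because $d$ is 1-Lipschitz. This part is a band matrix.
- The remaining entries are, up to bounded row and column factors,
$$\frac{2k_n}{k_m^2-k_n^2}=\frac1{N_m-N_n}+O\big((N_m-N_n)^{-2}\big)-\frac1{k_m+k_n}.$$

Hilbert's inequalities for the kernels $1/(m-n)$ and $1/(m+n)$, together with Schur's test, bound all three parts.

*Assertion 3.* The function $\det M=\cos Y_1\cos Y_2+O(\varepsilon^2)$ changes sign within $O(\varepsilon^2)$ of $k$. The type of the mode follows because flexural modes require $\cos Y_1=O(\varepsilon)$ and rotational modes require $\cos Y_2=O(\varepsilon)$.

*Assertion 4.* If $\theta>1$, then $|\Phi_j|\ge\theta^2-1$. If $\theta<1$ is rational, then $\sin\theta\mu_j$ takes finitely many values. By Niven's theorem [14], the rational ones belong to $\{0,\pm\frac12,\pm1\}$, so none equals $\pm\theta^2$. In both cases $\liminf|\Phi_j|>0$, and (20) applies. ■

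**Theorem 7.** *Fix coefficients with $\theta>1$ and $q\neq0$. For all but countably many lengths there are no hidden modes.*

**Proof.** After rescaling to $[0,1]$, the elastic form is a multiple of

$$
\int_0^1\big[pv''^2+C\alpha''^2+2Lqv''\alpha'+L^2r\alpha'^2+L^2G(v'-L\alpha)^2\big]dx.
$$

This is a self-adjoint analytic family of type (B) with compact resolvent. It therefore has a complete system of eigenpairs analytic in $L\in\mathbb R$ [15, Ch. VII].

Suppose uncountably many lengths have hidden modes. Then one branch has $\alpha(1)\equiv0$, or two eigenvalue branches coincide identically. In either case there is a nonzero analytic family of eigenfunctions with $\alpha(1)\equiv0$, obtained in the second case as a linear combination. Divide by a power of $L$ to make it nonzero at $L=0$.

At $L=0$ the system consists of two Euler–Bernoulli cantilevers, whose modes have nonzero tip values. Hence $\alpha=0$ and, up to a factor, $v=\psi_\lambda$ for some $\lambda>0$ with $\psi_\lambda'''(1)=0$. Here

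$$
\psi_\lambda(x)=(\sinh\lambda+\sin\lambda)(\cosh\lambda x-\cos\lambda x)-(\cosh\lambda+\cos\lambda)(\sinh\lambda x-\sin\lambda x).
$$

For every $\lambda$ this function is clamped at $0$ and has $\psi_\lambda''(1)=0$.

Differentiate the weak eigenvalue equation at $L=0$ and test with $(0,\psi_{\theta\lambda})$. The terms containing $\partial_L\alpha$ cancel, because $\partial_L\alpha(1)=0$. What remains is $q\int\psi_\lambda''\psi_{\theta\lambda}'=0$, so $\int\psi_\lambda'''\psi_{\theta\lambda}=0$. Green's formula for $\psi_\lambda'''$ and $\psi_{\theta\lambda}$ then gives

$$
\lambda^4\psi_\lambda'(1)\psi_{\theta\lambda}'(1)=\psi_\lambda'''(0)\psi_{\theta\lambda}'''(0).
$$

This says $\theta^2=V(\lambda)V(\theta\lambda)$, where $V(x)=\sinh x\sin x/(\cosh x+\cos x)$. But $|V|\le1$, since

$$
(\cosh x+\cos x)^2-\sinh^2x\sin^2x=(1+\cosh x\cos x)^2.
$$

This contradicts $\theta>1$. ■

## V. Decay Rates

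A *control law* now means any assignment of a real motion to each real released datum. It need not be linear or be given by feedback. It has *bounded overshoot* if $\mathcal E(t)\le N\mathcal E(0)$ for all these data and all $t$, with a fixed $N$. Every passive controller qualifies, with $N=1$. Define

$$
W(t)=\sup\{\mathcal E(t):\text{released data with }\|z(0)\|_1=1\},
$$

$$
\Lambda(t)=\inf\{\omega_n:n>0,\ b_nd_n<1/t\}.
$$

The lower bounds come from eliminating the voltage between two modes. By (5), the function $\zeta=e^{-i\omega_nt}(z_n-b_nz_m/b_m)$ satisfies

$$
|\dot\zeta|=\frac{b_n}{b_m}\,|\omega_n-\omega_m|\,|z_m|.\tag{22}
$$

Thus a weakly actuated mode can be stopped quickly only by putting a large energy into its neighbour.

**Theorem 8.** *Assume (4). There is a passive controller for which $\mathcal E(t)\to0$ for all finite-energy data orthogonal to the hidden modes, and*

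$$
W(t)\lesssim\Lambda(c_1t)^{-2}\qquad\text{for large }t.
$$

*Every control law with overshoot at most $N$ satisfies*

$$
W(t)\ge\tfrac18\Lambda(c_2t)^{-2}\qquad\text{for large }t.
$$

*Here $c_1>0$ depends only on the beam, and $c_2>0$ on the beam and $N$.*

**Proof.** For the upper bound, apply Theorem 3 with $\beta_n$ a large multiple of $1/d_n$, as Theorem 6 permits.

The lower bound is trivial if $\inf b_nd_n>0$. Otherwise $\theta<1$ is irrational. Take $n$ with $\omega_n=\Lambda(c_2t)$. For large $t$ this mode is flexural and $\Phi_j$ is small. Thus $|\sin Y_2|$ is close to $\theta^2<1$, and (21) gives $d_n\asymp k_n$.

At two consecutive zeros of $\cos Y_2$ near $k_n$, the values of $Y_1$ differ by $\pi/\theta+o(1)$. Since $1/\theta$ is not an integer, $|\cos Y_1|\gtrsim1$ at one of them. Theorem 6 supplies a rotational mode $m$ with $b_m\asymp1$ and $|\omega_n-\omega_m|\lesssim d_n$.

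Release mode $n$ from rest with $\|z(0)\|_1=1$. Then $\mathcal E(0)=|z_n(0)|^2=1/(2\omega_n^2)$, and $|z_m|\le\sqrt N|z_n(0)|$ at all times. Integrating (22) gives

$$
|z_n(t)|\ge|z_n(0)|\big(1-O(\sqrt N\,t\,b_nd_n)\big).
$$

Since $tb_nd_n<1/c_2$, a large $c_2$ yields $\mathcal E(t)\ge\mathcal E(0)/4$. ■

It remains to evaluate $\Lambda$. An irrational $\theta$ is of *Roth type* if $\operatorname{dist}(m\theta,\mathbb Z)\gtrsim m^{-1-\eta}$ for every $\eta>0$. Almost every real number has this property, as does every irrational algebraic number [16].

**Theorem 9.** *Assume (4).*

1. *If $\theta>1$ or $\theta$ is rational, there are finitely many hidden modes, and a passive controller stops all finite-energy data orthogonal to them in a fixed finite time. For $\theta>1$ and all but countably many $L$, it stops all finite-energy data.*
2. *If $\theta<1$ is irrational and there are finitely many hidden modes, every law with bounded overshoot has $\limsup t^4W(t)>0$. Every constant gain $Z>0$ has $\limsup tW(t)>0$.*
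3. *If $\theta<1$ is of Roth type and $\chi\ne0$, then for almost every $L$ there are finitely many hidden modes, and the controller of Theorem 8 gives $W(t)=O(t^{-4+\eta})$ for every $\eta>0$.*

**Proof.** Assertion 1 follows from Theorems 3, 6 and 7.

For assertion 2, use Chebyshev's approximation theorem [17]: for irrational $\theta$ and real $a$, infinitely many $m>0$ satisfy $\operatorname{dist}(m\theta-a,\mathbb Z)<3/m$. Hence for infinitely many odd $j$, $\theta\mu_j$ lies within $O(1/j)$ of $\arcsin\theta^2$ modulo $2\pi$. For these, $\Phi_j=O(1/j)$.

Theorem 6 gives corresponding flexural modes. All but finitely many are not hidden, and they satisfy

$$
b_nd_n\lesssim\omega_n^{-1/2},\qquad d_n\asymp\omega_n^{1/2}.
$$

Thus $\Lambda(t)\lesssim t^2$ along a sequence tending to infinity, and Theorem 8 gives the first claim.

For constant $Z$, the identity $\dot{\mathcal E}=-u^2/Z$ gives $\int u^2dt\le Z\mathcal E(0)$. If one of these modes is released from rest, (5) implies $|z_n(t)|\ge|z_n(0)|(1-b_n\sqrt{Zt})$. Since $b_n\lesssim1/\omega_n$, taking $t$ to be a small multiple of $\omega_n^2$ gives $W(t)\gtrsim1/t$.

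For assertion 3, fix a compact interval $I$ of positive lengths and $0<\eta<1$. Call $j\in[R,2R]$ *bad* if $|\Phi_j|<j^{-1-\eta}$ for some $L\in I$. Then $\theta\mu_j$ lies within $O(1/R)$ of one of the four solutions of $\sin x=\pm\theta^2$ modulo $2\pi$.

Two bad indices near the same solution satisfy $\operatorname{dist}((j-j')\theta,\mathbb Z)\lesssim1/R$, so $|j-j'|\gtrsim R^{1-\eta/2}$. There are therefore $O(R^{\eta/2})$ bad indices.

For each of them, $|\partial_L\Phi_j|\gtrsim1/R$ throughout $I$ when $R$ is large, because $\chi\neq0$ and $\theta<1$. So it excludes a set of lengths of measure $O(R^{-\eta})$. The total, $O(R^{-\eta/2})$, is summable over dyadic $R$.

By the Borel–Cantelli lemma, almost every $L$ has $|\Phi_j|\ge j^{-1-\eta}$ for all large $j$. By (20), there are then finitely many hidden modes and $\Lambda(t)\gtrsim t^{2/(1+\eta)}$. Let $\eta\to0$ along a sequence and apply Theorem 8. ■

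For irrational $\theta>1$ the stopping time has an explicit lower bound, which persists at arbitrarily high frequency.

**Theorem 10.** *Let $\theta>1$ be irrational and $q\ne0$. Suppose every sufficiently high mode, released from rest, can be stopped by time $T$ while $\mathcal E(t)\le\mathcal E(0)$. Then*

$$
T\ge\frac{\pi L\,\theta(1+\theta^2)\sqrt{AC}}{4|q|}.
$$

**Proof.** Fix a small $\eta>0$, and let odd $j\to\infty$ with $\theta\mu_j\to\pi/2+\eta$ modulo $2\pi$. Theorem 6 gives a flexural mode $n$ and a rotational mode $m$ with $k_n-k_m\to\eta/(\theta L)$. By (18) and (19),

$$
\frac{b_n}{b_m}\sim\sqrt{\frac BA}\,\frac{|\gamma|(\theta^2-\cos\eta)}{k_n\sin\eta}.
$$

The coefficient in (22) therefore tends to

$$
\Omega_\eta=\frac{2\sqrt{Bp}\,|\gamma|(\theta^2-\cos\eta)\,\eta}{A\theta L\sin\eta}.
$$

Release mode $n$ with $\mathcal E(0)=1$. Then $|z_n|^2+|z_m|^2\le1$, so

$$
|\dot\zeta|\le(\Omega_\eta+o(1))\big(1-|\zeta|^2+o(1)\big)^{1/2}.
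$$

Since $|\zeta|$ passes from 1 to 0, integration gives $\Omega_\eta T\ge\pi/2$. As $\eta\to0$, $\Omega_\eta\to2|q|/(L\theta(1+\theta^2)\sqrt{AC})$. ■

**Example.** Take a homogeneous section, or two layers with the same material lengths $l_0,l_1,l_2$ and the same ratio of second moment to area. The formulas of [1] give

$$
\theta^4=\frac{\frac14l_2^2+\frac8{15}l_1^2}{2l_0^2+\frac45l_1^2}.
$$

For the customary choice $l_0=l_1=l_2=l$, we have $q\ne0$ and $\theta^4=47/168$. So $\theta<1$ is algebraic and irrational. If the Poisson ratios are nonnegative and the shear coefficients are at most 1, then

$$
\frac r{C\theta^2}\ge\frac{5}{7\theta^2l^2}>\frac{60}{47l^2}\ge\frac Gp,
$$

so $\chi>0$. At almost every length, the best decay exponent under bounded overshoot is therefore exactly 4, while that of a constant gain is at most 1.

For $l_2=4l_0=4l_1$, we have $q\ne0$ and $\theta^4=34/21>1$. At all but countably many lengths, a passive controller stops this beam completely in finite time.

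## VI. Conclusion

For the nondegenerate beam of [1], apart from hidden modes, a passive linear controller matches every control law with bounded overshoot, up to constants, on smooth data released from rest. It stops the beam in finite time when $\theta>1$ or $\theta$ is rational. For the remaining ratios, either hidden modes persist or there is a $t^{-4}$ barrier, whose exponent is sharp under the conditions of Theorem 9.

The controller has unrestricted order and uses the exact modal data. Its voltage may be a distribution for rough initial states. Its realization by an unpowered shunt, with the capacitance of the layer included, is not claimed. The cases $\theta=1$ and $q=0$ and the exact minimal stopping time are not settled here.
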